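\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Elementary Proofs of Consensus Bounds for Open Multi-Agent Systems Over Graphs Sampled from Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the theorems of Vizuete and Hendrickx on linear consensus in open multi-agent systems whose graph is independently resampled from a graphon at each event. First, we recover their bound on the expected disagreement under replacements by counting pairs of agents. Then, we recover their bound under arrivals and departures, when the largest and smallest sizes of the system differ by at least two. Finally, we give a short proof of the central estimate, which links both bounds to the spectrum of the expected graph. It uses no concentration inequality and no regularity of the graphon. For $n$ agents and a time $\gamma/n$ between events, we obtain this estimate without its additive error term whenever $3\gamma\le\sqrt{n\log(2en)}$, hence for every fixed $\gamma$ and all large $n$. The two restrictions are implicit in the original proofs, and we show that neither can be dropped.
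\end{abstract}

\section{Introduction}

In an open multi-agent system, agents join and leave while the dynamics run. Consensus is then never reached, and performance is measured by a scalar descriptor such as the disagreement. This approach was developed for all-to-all gossip in \cite{HM,MMGH}. Vizuete and Hendrickx \cite{VH} extended it to linear consensus over graphs sampled from a graphon. Their Theorems~1 and~2 bound the expected disagreement through a scalar recursion whose rate involves $\E[e^{-2\gamma\mu_2}]$, where $\mu_2$ is the normalized algebraic connectivity of the sampled graph. The main difficulty lies in their Theorem~3, which estimates this rate from the expected graph.

The proof of that theorem starts from a tail bound for Laplacian eigenvalues \cite{VGF,GFV}. The tail bound combines a Chernoff bound for the degrees, a matrix concentration result for the adjacency matrix \cite{CR} and Weyl's inequality, and its hypothesis is checked with a degree estimate for piecewise Lipschitz graphons \cite{APSS}. The tail is then integrated, and the resulting error functions are estimated. A more direct route is the trace exponential method of Ahlswede and Winter \cite{AW}, in the forms due to Oliveira \cite{Ol} and Tropp \cite{T12}, which is applied to random Laplacians in \cite[Ch.~5]{T15}. These works rely on the Golden--Thompson inequality or on Lieb's concavity theorem.

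In this work, we keep the trace exponential and the idea of treating one summand at a time, but we need neither of these results. An edge changes the Laplacian by a matrix of rank one. As a function of the weight of that edge, the trace exponential therefore satisfies $0\le f''\le-2f'$, and Taylor's formula lets us replace the random weight by a deterministic one. Jensen's inequality then gives the estimate. This argument, our main contribution, is in Section~\ref{sec:estimate} and depends only on the definitions of Section~\ref{sec:sampling}. It holds for every graphon, and implies \cite[Thm.~3]{VH} in the whole range $3\gamma\le\sqrt{n\log(2en)}$ covered by the original proof.

To make the analysis self-contained, we also prove the two disagreement bounds. We use the same recursions as \cite{VH}, and derive the one-step inequalities that are quoted there from \cite{MMGH}. For arrivals and departures, we require the extreme sizes to differ by at least two, and we also justify the passage from random event times to deterministic times. Our three theorems are numbered as in \cite{VH}.

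\section{Problem formulation}

\subsection{Model and descriptor}

Events occur at times $t^1,t^2,\dots$, and $t^0=0$. Let $n_k\ge1$ be the number of agents after event $k$, with $n_0$ given. For a parameter $\gamma\ge0$, we have $t^{k+1}-t^k=\gamma/n_k$. On this interval the state obeys
\begin{equation}\label{eq:dyn}
\dot x=-L_kx,
\end{equation}
where $L_k$ is the Laplacian of a random graph on $n_k$ vertices, drawn afresh as in Definition~\ref{def:sample} below.

A \emph{departure} removes a uniformly chosen agent. An \emph{arrival} adds an agent whose value has mean zero and variance $\sigma^2$. A \emph{replacement} is a departure followed at once by an arrival. After an event, the agents are relabeled by a fixed rule that ignores their values. The size sequence $\mathcal N=(n_k)_{k\ge0}$ is bounded by a constant $n_M$. Given $\mathcal N$, the graphs, the choices of leaving agents and the new values are mutually independent. The initial state has a finite second moment and is independent of all of the above.

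For $x\in\mathbb R^n$ with average $\bar x$, the disagreement is
\begin{equation}\label{eq:V}
V(x)=\frac1n\|x\|^2-\bar x^2=\frac1{n^2}\sum_{i<j}(x_i-x_j)^2 .
\end{equation}
We write $V(t)$ for its value at time $t$ and $V_k$ for its value just after event $k$. For $\gamma>0$, we let $k(t)=\max\{k:t^k\le t\}$. This index is determined by $\mathcal N$ and is at least $\lfloor t/\gamma\rfloor$.

\subsection{Sampling from graphons}\label{sec:sampling}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$.

\begin{definition}[Sampled graph \cite{APSS}]\label{def:sample}
The graph of size $n$ sampled from $W$ has independent edge indicators $a_{ij}$, $i<j$, with means $p_{ij}=W(i/n,j/n)$.
\end{definition}

Let $b_{ij}=e_i-e_j$, where the $e_i$ are the standard basis vectors. The Laplacian and its expectation are
\[
L=\sum_{i<j}a_{ij}b_{ij}b_{ij}^T,\qquad
\bar L=\sum_{i<j}p_{ij}b_{ij}b_{ij}^T .
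\]
Their eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and $0=\bar\lambda_1\le\dots\le\bar\lambda_n$ are at most $n$, since $\sum_{i<j}b_{ij}b_{ij}^T=nI-\one\one^T$. For $n\ge2$ we set
\[
\mu_2=\lambda_2/n,\qquad \bar\mu_2=\bar\lambda_2/n,\qquad q_n=\E[e^{-2\gamma\mu_2}].
\]
A single agent has no disagreement, so we set $q_1=0$.

\subsection{Effect of one event}

The matrix $e^{-sL}$ fixes $\one$ and has norm $e^{-s\lambda_2}$ on $\one^\perp$, so
\begin{equation}\label{eq:flow}
V(e^{-sL}x)\le e^{-2s\lambda_2}V(x),\qquad s\ge0.
\end{equation}
In particular, $V(t)\le V_{k(t)}$.

The initial state has no effect on asymptotic bounds. Indeed, run the system from two initial states with the same graphs and events. The difference $z$ obeys \eqref{eq:dyn}, and newcomers enter it with value zero. Thus $\E[\|z\|^2\mid\mathcal N]$ never increases, and each departure or replacement multiplies it by at most $1-1/n_M$. There are at least $(k-n_M)/2$ such events among the first $k$, so $\E\|z\|^2\to0$. Since $\sqrt V$ is a seminorm bounded by $\|\cdot\|$, the two values of $\sqrt{\E V}$ differ by $o(1)$. We may therefore assume that the initial values are independent, with mean zero and variance $\sigma^2$.

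The coefficients in the next result were found for gossip dynamics in \cite[Lemmas~3--5]{MMGH}, also by way of the bound $\E\bar x^2\le\sigma^2/n$.

\begin{proposition}\label{prop:step}
Let $v_k=\E[V_k\mid\mathcal N]$ and $n=n_k$. With the above initial values, according as event $k+1$ is a departure, an arrival or a replacement,
\begin{align}
v_{k+1}&\le\Big(1-\frac1{(n-1)^2}\Big)q_nv_k,\label{eq:dep}\\
v_{k+1}&\le\frac n{n+1}\,q_nv_k+\frac{\sigma^2}{n+1},\label{eq:arr}\\
v_{k+1}&\le\frac{n^2-n-1}{n^2}\,q_nv_k+\frac{n^2-1}{n^3}\,\sigma^2.\label{eq:rep}
\end{align}
\end{proposition}

\begin{proof}
All expectations are conditional on $\mathcal N$. Fix for a moment the graphs and the leaving agents as well. The inequality $\E[xx^T]\preceq\sigma^2I$ holds initially and is preserved: the flow is a linear contraction, a departure takes a principal submatrix, and an arrival appends a diagonal block $\sigma^2$. Hence $\E\bar x^2\le\sigma^2/n$ whenever the size is $n$.

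Let $x$ be the state just before event $k+1$, and $w=\E V(x)$. By \eqref{eq:flow} and the independence of the graph, $w\le q_nv_k$. The sum over pairs in \eqref{eq:V} has mean $n^2w$. The pairs formed with a new value $y$ have total mean
\[
\E\sum_i(x_i-y)^2=n(w+\E\bar x^2+\sigma^2)\le nw+(n+1)\sigma^2=:c.
\]
A departure retains each pair with probability $1-2/n$ and each agent with probability $1-1/n$. In the three cases, $n_{k+1}^2v_{k+1}$ is therefore at most
\[
n(n-2)w,\qquad n^2w+c,\qquad n(n-2)w+\tfrac{n-1}{n}c,
\]
which gives \eqref{eq:dep}--\eqref{eq:rep}. (If $n=1$, then $w=v_k=0$.)
\end{proof}

\section{Replacements}

We begin with a system of constant size $n$ in which every event is a replacement.

\begin{theorem}\label{thm:rep}
Under replacements,
\begin{equation}\label{eq:thm1}
\limsup_{k\to\infty}\E V_k\le
\frac{\sigma^2(n^2-1)}{n\big(n^2-(n^2-n-1)q_n\big)} .
\end{equation}
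For $\gamma>0$, the same bound holds for $\limsup_{t\to\infty}\E V(t)$.
\end{theorem}

\begin{proof}
The affine map in \eqref{eq:rep} has slope in $[0,1)$, and its fixed point is the right-hand side of \eqref{eq:thm1}. For the second claim, $k(t)$ is deterministic and $V(t)\le V_{k(t)}$.
\end{proof}

The bound is nondecreasing in $q_n$. At $q_n=1$ it equals $\sigma^2(n-1)/n$, the expected disagreement of $n$ agents that never interact.

\section{Arrivals and departures}

\subsection{Process for the number of agents}

Fix integers $1\le n_m<n_M$ with $n_0\in[n_m,n_M]$, and let $\tau=1/(n_M-n_m)$ and $n_*=(n_m+n_M)/2$. As in \cite{VH}, the sizes form a Markov chain. From size $n$, the next event is an arrival with probability
\[
\tau(n_M-n)=\tfrac12-\tau(n-n_*),
\]
and a departure otherwise. This is the Ehrenfest urn. Let $\chi_k$ be the indicator that event $k$ is an arrival.

\begin{proposition}\label{prop:half}
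If $n_M\ge n_m+2$, then:

(i) $\lim_{k\to\infty}\E\chi_k=1/2$;

(ii) $\lim_{t\to\infty}\E\chi_{k(t)-j}\le1/2$ for $\gamma>0$ and every $j\ge0$.
\end{proposition}

Part (ii) is needed only for deterministic times. It accounts for the fact, not treated in \cite{VH}, that a given time is more likely to fall in a long interval between events.

\begin{proof}
We have $0\le1-2\tau<1$ and
\begin{equation}\label{eq:drift}
\E[n_{k+1}-n_*\mid n_k]=(1-2\tau)(n_k-n_*).
\end{equation}
Thus $\E n_k\to n_*$, which proves (i).

For (ii), let $\E_\pi$ refer to the stationary chain $(n_k)_{k\in\mathbb Z}$, which has mean $n_*$ and, as a birth--death chain, is reversible. Let $\ell=\operatorname{lcm}(n_m,\dots,n_M)$ and measure time in units of $\gamma/\ell$, so that a visit to size $n$ lasts $\ell/n$ units. The last $j+2$ sizes, together with the time since the last event, form a finite irreducible Markov chain. Giving each state the stationary probability of its list of sizes defines an invariant measure.

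The period of this chain divides the round-trip times
\[
\frac\ell n+\frac\ell{n+1}=(2n+1)\frac{\ell}{n(n+1)},\qquad n_m\le n<n_M .
\]
No prime $p$ divides them all. If $p\nmid\ell$, it would divide both $2n_m+1$ and $2n_m+3$. If $p\mid\ell$, choose $n$ so that $n(n+1)$ contains the full power of $p$ in $\ell$; then $p$ divides neither factor. The chain is thus aperiodic, and its convergence gives
\[
\lim_{t\to\infty}\E\big[\chi_{k(t)-j}-\tfrac12\big]
=\frac{\E_\pi[(\chi_{-j}-\frac12)/n_0]}{\E_\pi[1/n_0]} .
\]
Time reversal turns arrivals into departures, so \eqref{eq:drift} yields $\E_\pi[\chi_{-j}-\frac12\mid n_0]=\tau(1-2\tau)^j(n_0-n_*)$. The numerator is then $\tau(1-2\tau)^j(1-n_*\E_\pi[1/n_0])$, which is nonpositive by Jensen's inequality.
\end{proof}

\subsection{Disagreement under arrivals and departures}

\begin{theorem}\label{thm:arr}
Let $n_M\ge n_m+2$ and $q_M=\max_{n_m\le n\le n_M}q_n$. Under arrivals and departures,
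\begin{multline}\label{eq:thm2}
\limsup_{k\to\infty}\E V_k\le\\
\frac{\sigma^2(n_M-1)^2}{2(n_m+1)\big((n_M-1)^2-n_M(n_M-2)q_M\big)} .
\end{multline}
For $\gamma>0$, the same bound holds for $\limsup_{t\to\infty}\E V(t)$.
\end{theorem}

\begin{proof}
Let $r=(1-(n_M-1)^{-2})q_M<1$ and $\xi=\sigma^2/(n_m+1)$. An arrival occurs only when $n<n_M$, and then $\frac n{n+1}\le1-\frac1{n_M}\le1-\frac1{(n_M-1)^2}$ because $n_M\ge3$. So \eqref{eq:dep} and \eqref{eq:arr} give $v_k\le rv_{k-1}+\xi\chi_k$, whence
\begin{equation}\label{eq:sum}
v_k\le r^k\sigma^2+\xi\sum_{j=0}^{k-1}r^j\chi_{k-j}.
\end{equation}
Since $k(t)$ is determined by $\mathcal N$, we have $\E V(t)\le\E v_{k(t)}$. Take expectations in \eqref{eq:sum}, at index $k$ or $k(t)$. By Proposition~\ref{prop:half} and dominated convergence, both upper limits are at most $\xi/(2(1-r))$, which is \eqref{eq:thm2}.
\end{proof}

The statement in \cite{VH} assumes $n_M>3$ and also allows $n_M=n_m+1$, but it is false in that case. Arrivals and departures then alternate at deterministic times, and the limit of $\E n_k$ used there does not exist. The pairs containing the newcomer give $\E V_k\ge n_m\sigma^2/(n_m+1)^2$ after every arrival. For $W\equiv1$ and $\gamma\to\infty$, however, the bound \eqref{eq:thm2} tends to the smaller value $\sigma^2/(2(n_m+1))$. In this case \eqref{eq:sum} still holds and gives the valid bound $\xi/(1-r^2)$.

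\section{Role of the graphon}

\subsection{Estimation of $\E[e^{-2\gamma\mu_2}]$}\label{sec:estimate}

The graphon enters Theorems~\ref{thm:rep} and~\ref{thm:arr} only through $q_n$, which we now compare with $e^{-2\gamma\bar\mu_2}$. Let $\epsilon_n=\sqrt{\log(2en)/n}$. The error term of \cite[Thm.~3]{VH} can be written as
\begin{gather*}
\Psi(n)=12\gamma\sqrt{\pi n}\,e^{9\gamma^2/n}\big(\sqrt{1-X}-\sqrt{1-Y}\big),\\
X=e^{-\frac4{\pi n}(n/3-3\gamma)^2},\qquad Y=e^{-\frac1n(n\epsilon_n-3\gamma)^2}.
\end{gather*}

\begin{theorem}\label{thm:main}
For every graphon, every $n\ge2$ and every $\gamma\ge0$,
\begin{equation}\label{eq:main}
\E[e^{-2\gamma\mu_2}]\le
\exp\Big(-2\gamma\bar\mu_2+4\gamma\sqrt{\tfrac{\log n}n}+\tfrac{4\gamma^2}n\Big).
\end{equation}
If $9\log(2en)<n$ and $3\gamma\le\sqrt{n\log(2en)}$, then
\begin{equation}\label{eq:VH}
\E[e^{-2\gamma\mu_2}]\le e^{-2\gamma\bar\mu_2}e^{6\gamma\epsilon_n}
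\le e^{-2\gamma\bar\mu_2}\big(e^{6\gamma\epsilon_n}+\Psi(n)\big),
\end{equation}
where the first inequality needs only the condition on $\gamma$. For fixed $\gamma$, both conditions hold for all large $n$, and $\Psi(n)=O(1/\sqrt n)$.
\end{theorem}

The proof rests on one lemma. Its statement also follows from the estimates behind the matrix Chernoff inequality \cite[Secs.~3 and~5]{T12}, which use Lieb's theorem. We prove it by differentiating twice.\footnote{The upper bound in \eqref{eq:ode} is the rank-one case of a classical inequality for the Duhamel two-point function, attributed to Bogoliubov; see \cite{DLS}.}

\begin{lemma}\label{lem:trace}
For every $\theta\ge0$,
\[
\E\tr e^{-\theta L}\le\tr e^{-(\theta-\theta^2)\bar L}.
\]
\end{lemma}

\begin{proof}
Fix a symmetric matrix $H$ and a vector $b$ with $\|b\|^2=2$. For real $s$, put $M=H+sbb^T$, $f(s)=\tr e^{-M}$ and $g(u)=b^Te^{-uM}b$. The variation of constants formula $\frac d{ds}e^{-M}=-\int_0^1e^{-uM}bb^Te^{-(1-u)M}du$ gives
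\[
f'(s)=-g(1),\qquad f''(s)=\int_0^1g(u)g(1-u)\,du .
\]
Diagonalizing $M$ shows that $g$ is a nonnegative combination of exponentials, so $g(u)\le g(0)^{1-u}g(1)^u$ on $[0,1]$ by H\"older's inequality. Hence $g(u)g(1-u)\le g(0)g(1)=2g(1)$, and
\begin{equation}\label{eq:ode}
0\le f''\le-2f'.
\end{equation}
Thus $f$ is convex, and $f''(s)\le-2f'(0)$ for $s\ge0$. Let $a$ be a Bernoulli variable with mean $p$. By Taylor's formula and then convexity,
\begin{align*}
\E f(\theta a)&=f(0)+p\,\big(f(\theta)-f(0)\big)\\
&\le f(0)+p(\theta-\theta^2)f'(0)\le f\big((\theta-\theta^2)p\big).
\end{align*}
Apply this to the terms of $\theta L=\sum\theta a_{ij}b_{ij}b_{ij}^T$ one after another, conditioning each time on the sum $H$ of the other terms. Each step replaces a weight $\theta a_{ij}$ by $(\theta-\theta^2)p_{ij}$ and does not decrease the expected trace.
\end{proof}

\noindent\hspace{1em}\emph{Proof of Theorem~\ref{thm:main}:}
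Remove from both traces in Lemma~\ref{lem:trace} the term $1$ due to $\lambda_1=\bar\lambda_1=0$. For $0\le\theta\le1$ this gives $\E e^{-\theta\lambda_2}\le ne^{-(\theta-\theta^2)\bar\lambda_2}$. Since $\bar\lambda_2\le n$, the variable $Z=\bar\lambda_2-\lambda_2$ satisfies
\[
\E e^{\theta Z}\le ne^{n\theta^2}.
\]
This also holds for $\theta>1$, because $Z\le n$. Take $\theta=2\gamma/n+\sqrt{\log(n)/n}$. As $2\gamma/(n\theta)\le1$, Jensen's inequality gives
\[
\log\E e^{2\gamma Z/n}\le\frac{2\gamma}{n\theta}\big(\log n+n\theta^2\big)
\le4\gamma\sqrt{\frac{\log n}n}+\frac{4\gamma^2}n,
\]
which is \eqref{eq:main}.

It remains to compare with the form used in \cite{VH}. If $3\gamma\le n\epsilon_n$, the last expression is at most $\frac{16}3\gamma\epsilon_n\le6\gamma\epsilon_n$. If also $9\log(2en)<n$, then $0\le n\epsilon_n-3\gamma\le n/3-3\gamma$, so $X\le Y$ and $\Psi(n)\ge0$. This proves \eqref{eq:VH}. Finally, for all $n$ and $\gamma$ we have $\sqrt{1-X}-\sqrt{1-Y}\le Y$ and $e^{9\gamma^2/n}Y=e^{6\gamma\epsilon_n}/(2en)$. Since $6\sqrt\pi/e<4$,
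\begin{equation}\label{eq:psi}
\Psi(n)\le\frac{4\gamma}{\sqrt n}\,e^{6\gamma\epsilon_n},
\end{equation}
which gives the last claim. \hfill$\blacksquare$

\subsection{Range of validity}

The condition $9\log(2en)<n$ is part of the definition of ``large enough $n$'' in \cite{VH}. We do not need the rest of that definition, nor the piecewise Lipschitz assumption. The condition $3\gamma\le n\epsilon_n$ is not listed there, but it is used: the bound $\operatorname{erf}(y)\ge\sqrt{1-e^{-y^2}}$, valid only for $y\ge0$, is applied at $y=(n\epsilon_n-3\gamma)/\sqrt n$.

This condition cannot be relaxed by more than a constant factor. Take $W\equiv1/2$, so that $\bar\mu_2=1/2$. The test vector $e_1-\one/n$ gives $\mu_2\le d_1/(n-1)$, where the degree $d_1$ of vertex $1$ is binomial. Therefore
\[
\E e^{2\gamma(\bar\mu_2-\mu_2)}\ge\cosh^{n-1}\Big(\frac\gamma{n-1}\Big),
\]
while \eqref{eq:psi} gives $e^{6\gamma\epsilon_n}+\Psi(n)\le e^{10\gamma\epsilon_n}$. For $\gamma=21(n-1)\epsilon_n$, the lower bound is $e^{(21/2+o(1))\gamma\epsilon_n}$. The estimate of \cite{VH} thus fails for this $\gamma$ when $n$ is large.

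In contrast, \eqref{eq:main} holds for all $\gamma\ge0$ and $n\ge2$. Its right-hand side, capped at $1$, can be substituted for $q_n$ in Theorems~\ref{thm:rep} and~\ref{thm:arr}. For the computation of $\bar\mu_2$ in stochastic block models, we refer to \cite[Prop.~3]{VH}.

\section{Conclusions and future work}

We derived the link between the expected disagreement and the expected graph from the inequality $0\le f''\le-2f'$ for a single edge. This removes the concentration results and the tail integration from the proof, and the regularity assumption from the statement. The disagreement bounds themselves follow from counting pairs and, when $n_M\ge n_m+2$, from elementary properties of the Ehrenfest urn.

Our recursions use that each new graph is independent of the current state. A natural next step is to treat a model in which the agents that remain in the system keep their edges.

\end{document}
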